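# Minimax Rates for Location-Scale Mixtures of Stable Densities and the Arithmetic of the Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the order of the minimax squared Hellinger risk for location-scale mixtures of a symmetric stable density of known index $0<r<2$, when the scale is bounded above and the location and the reciprocal scale have Weibull-type tails. For $1<r<2$ and mixing distributions on a fixed compact rectangle, the answer involves the arithmetic of $r$. If location and scale are mixed independently, the risk is of order $(\log n)/n$. If they are mixed jointly, this order persists *if and only if $r$ is rational*. For every irrational $r$ in this range, we express the exact asymptotic risk of the joint model through the rational approximations of $r$. For almost every such $r$, it equals $\log n\,\log\log n/(4\pi^2n)$. Bayes' estimators based on Dirichlet processes with sufficiently spread base measures attain the optimal order in cumulative risk.

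## 1 Introduction

Let $X_1,\ldots,X_n$ be independent observations from a density that is a mixture, over location and scale, of a symmetric stable law of index $r$. Scricciolo [14] studied this problem when location and scale are mixed independently, with a Dirichlet process prior on each mixing distribution. Under exponential-type tail conditions, she showed that the posterior contracts in the Hellinger distance at the rate $n^{-1/2}$ times a power of $\log n$. The power is left unspecified and no lower bound is given. One may therefore ask how much of the logarithmic factor is necessary, and whether the independence of location and scale matters.

Questions of this kind have mostly been studied for the Gaussian kernel. Nearly parametric upper bounds go back to Ghosal and van der Vaart [6]; see Scricciolo [13] for exponential power kernels. For Gaussian location mixtures, Kim [10] proved logarithmic lower bounds, and Jia, Polyanskiy and Wu [9] characterized the risk by local entropy. Chen and Wu [3] found the squared Hellinger rate $\log n/(n\log\log n)$ under compact support. For Gaussian scale mixtures, Ma, Wu and Yang [11] bound from below the number of components of an approximating mixture, and Han, Shetty and Shkrob [8] give entropy bounds that are polylogarithmic in the ratio of the extreme scales. There is also a sharp $L^2$-theory for super-smooth classes, see Efromovich [5]. It gives the upper bound $(\log n)^{1/r}/n$ when the scale is bounded below, but it does not determine the Hellinger risk, which gives much more weight to the tails.

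Here we answer both questions for stable kernels with $0<r<2$. The main result concerns joint mixing. Let $1<r<2$, and let $R_n$ be the minimax squared Hellinger risk over all mixing distributions on a rectangle $[-a,a]\times[s,S]$, with $a>0$ and $0<s<S$. We prove that

$$
\limsup_{n\to\infty}\frac{4\pi^2\,nR_n}{\log n\,\log\log n}=\begin{cases}1,& r\text{ irrational},\\ 0,& r\text{ rational},\end{cases}
$$

and we give an asymptotic equivalent of $R_n$ for every irrational $r$. Under independent mixing, the rate is $(\log n)/n$ whether or not $r$ is rational. We also find the rate of both models under Weibull-type tail conditions, which identifies the best logarithmic factor attainable uniformly under the assumptions of [14].

The arithmetic enters through the Fourier transform of a mixture, which is a series in the powers $t^{j+r\ell}$ for $t>0$. If $r=p/q$, the exponents lie in $q^{-1}\mathbb Z$. If $r$ is irrational, they become denser as they grow, and the proof consists in counting how many of them $n$ observations can resolve. The tools are classical. We use interpolation at geometrically spaced points, as in Newman [12], Müntz's distance formula [2], moment matching, as in [6, 14], and the van Trees inequality [7]. Section 2 contains the results. The lemmas on which they rest are proved in the Appendix, the main ones being Lemmas 2 and 5.

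## 2 Main Results

Let $K$ be the density with Fourier transform $e^{-|t|^r}$, where $0<r<2$ is known. For $z=(\theta,\sigma)\in\mathbb R\times(0,\infty)$, put $K_z(x):=\sigma^{-1}K((x-\theta)/\sigma)$. For a finite signed measure $\mu$, with total variation $\|\mu\|$, the mixture and its Fourier transform are

$$
f_\mu:=\int K_z\,\mathrm d\mu(z),\qquad \Phi_\mu(t):=\int e^{\mathrm i\theta t-\sigma^r|t|^r}\,\mathrm d\mu(\theta,\sigma).
$$

We write $d_{\mathrm H}^2(f,g):=\int(\sqrt f-\sqrt g)^2$ and, for a positive density $f$, $\|g\|_f^2:=\int g^2/f$. The minimax risk of a class $\mathscr F$ is

$$
R_n(\mathscr F):=\inf_{\hat f}\sup_{f\in\mathscr F}\mathbb E_f\,d_{\mathrm H}^2(\hat f,f),
$$

the infimum being over all density-valued estimators based on $n$ observations.

Fix $a>0$, $0<s<S<\infty$ and $0<\tau,\gamma\le\infty$. Mixing distributions are subject to the following assumption.

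**(A)** The probability measure $H$ is carried by $\mathbb R\times(0,S]$ and, for all $u>1$,

$$
H(|\theta|>au)\le e^{1-u^\tau},\qquad H(\sigma<s/u)\le e^{1-u^\gamma}.
$$

The *joint model* $\mathscr J$ consists of all $f_H$ with $H$ satisfying (A). The *product model* $\mathscr P\subset\mathscr J$, which is that of [14], consists of those with $H=F\otimes G$. Throughout,

$$
L:=\log n,\qquad \kappa:=\frac1r+\frac1\tau+\frac1\gamma .
$$

The two models will be seen to have the same rate unless the following holds.

**(B)** $\gamma=\infty$ and $\kappa\le1$.

The letters $c,C$, and the constants implied by $\lesssim$ and $\asymp$, depend only on the fixed parameters. The sample size is always taken large enough.

*Remark 1* When $\tau=\gamma=\infty$, assumption (A) says that $H$ is carried by $[-a,a]\times[s,S]$, and (B) says that $r\ge1$. In general, (B) requires that $r\ge1$, that the scale be bounded below, and that $\tau\ge r/(r-1)$. For $r>1$, the exponent $r/(r-1)$ is exactly the one in condition (4) of [14].

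The dependence on the arithmetic of $r$ is described by

$$
M_n:=\min\left\{\sqrt L,\ \ \inf_{p,q}\ q\left(1+\frac{L}{\log(1/|r-p/q|)}\right)\right\}.\tag{1}
$$

The infimum is over positive integers with $|r-p/q|<1$, and $L/\infty:=0$. If $r=p/q$, then $1\le M_n\le q$. If $r$ is irrational, then $M_n\to\infty$, because only finitely many of these fractions have denominator below a given bound.

**Theorem 1** *Suppose that* (B) *holds. If $r$ is rational, then $R_n(\mathscr J)\asymp(\log n)/n$. If $r$ is irrational, then*

$$
R_n(\mathscr J)\sim\frac{\log n\,\log M_n}{2\pi^2\,n}\qquad\text{as }n\to\infty .
$$

*Proof* Fix $0<\zeta<1$. Lemmas 2(b) and 3 give

$$
4nR_n(\mathscr J)\le(1+o(1))\left\{\frac{2(1+\zeta)}{\pi^2}\,L\log M_n+C_\zeta L\right\}.
$$

For rational $r$, the right-hand side is $O(L)$, and Lemmas 4 and 6(b) give the matching lower bound. For irrational $r$, the term $C_\zeta L$ is negligible, while Lemmas 4 and 5 give

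$$
4nR_n(\mathscr J)\ge(1-o(1))\,\frac{2(1-\zeta)}{\pi^2}\,L\log M_n .
$$

Let $\zeta\to0$. $\square$

**Corollary 1** *Let $1<r<2$ and suppose that* (B) *holds.*

(i) *If $|r-p/q|\ge e^{-Cq^2}$ for some $C$ and all fractions $p/q$, then*

$$
R_n(\mathscr J)\sim\frac{\log n\,\log\log n}{4\pi^2\,n}.
$$

*This covers almost every $r$, and every algebraic irrational $r$.*

(ii) *The upper limit of $4\pi^2nR_n(\mathscr J)/(\log n\,\log\log n)$ is $1$ for irrational $r$ and $0$ for rational $r$.*

(iii) *Let $\tau=\infty$. For every sequence $v_n\to\infty$, there is an irrational $r\in(1,2)$ such that $R_n(\mathscr J)\le v_n(\log n)/n$ for infinitely many $n$.*

*Proof* In (i), each term of the infimum in (1) is at least $q+L/(Cq)\gtrsim\sqrt L$, so $\log M_n\sim\frac12\log L$. The hypothesis holds for all irrational numbers that are not Liouville numbers.

For (ii), it suffices to show that $M_n=\sqrt L$ infinitely often when $r$ is irrational. Let $Q$ be a large denominator of a continued fraction convergent of $r$, so that $|r-p/q|\ge1/(2Q^2)$ whenever $q<Q$. Take $n=\lfloor e^{Q^2}\rfloor$. The terms in (1) with $q\ge Q$ are at least $\sqrt L$. The others are at least $L/\log(2Q^2)\ge\sqrt L$.

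For (iii), note that $M_n$ is upper semicontinuous in $r$. The set of $r\in(1,2)$ with $M_n<e^{v_n}$ infinitely often is therefore a $G_\delta$ set containing the rationals. By Baire's theorem, it contains irrational numbers. $\square$

The next result settles the product model, and the remaining cases of the joint model.

**Theorem 2** *For all $0<r<2$ and $0<\tau,\gamma\le\infty$,*

$$
nR_n(\mathscr P)\asymp\begin{cases}(\log n)^\kappa,&\text{if }\kappa>1,\\ \log n\,\log\log n,&\text{if }\kappa\le1\text{ and }\gamma<\infty,\\ \log n,&\text{if }\kappa\le1\text{ and }\gamma=\infty.\end{cases}
$$

*In the first two cases, $R_n(\mathscr J)\asymp R_n(\mathscr P)$.*

*Proof* The lower bounds follow from Lemmas 4 and 6. Lemmas 2(a) and 3 give $nR_n(\mathscr P)\le nR_n(\mathscr J)\lesssim L^\kappa+L\log L$, which settles the first two cases. The upper bound in the third case is in Lemma 7. $\square$

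*Remark 2* The tail conditions of [14] correspond to $\gamma=\gamma_1^0$, with $\tau=1$ for $r\le1$ and $\tau=r/(r-1)$ for $r>1$. The best Hellinger rate that can hold uniformly under those conditions is therefore

$$
n^{-1/2}(\log n)^{(1+1/r+1/\gamma)/2}\quad(0<r\le1),\qquad n^{-1/2}(\log n)^{(1+1/\gamma)/2}\quad(1<r<2).
$$

In particular, the logarithmic factor cannot be removed. By Theorems 1 and 2, independence of location and scale improves the order of the risk exactly when (B) holds and $r$ is irrational.

We finally compare these rates with the risk of Bayes' estimators, under the following assumption on the base measures.

**(C)** The finite measures $\alpha$ on $\mathbb R$ and $\beta$ on $(0,\infty)$ have continuous positive densities $\alpha'$ and $\beta'$. If $\tau<\infty$, then $\alpha'(\theta)\ge e^{-C|\theta|^\tau}$ for large $|\theta|$. If $\gamma<\infty$, then $\beta'(\sigma)\ge e^{-C\sigma^{-\gamma}}$ for small $\sigma$.

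For $\mathscr P$, the prior $\Pi$ is induced by independent Dirichlet processes $F\sim D_\alpha$ and $G\sim D_\beta$, as in [14]. For $\mathscr J$, it is induced by $H\sim D_{\alpha\otimes\beta}$.

**Theorem 3** *Let $\mathscr F$ be $\mathscr P$ or $\mathscr J$, suppose that* (C) *holds, and let $\hat f_k$ be the posterior mean density after $k$ observations. Then*

$$
\sup_{f\in\mathscr F}\sum_{k=1}^n\mathbb E_f\,d_{\mathrm H}^2(\hat f_k,f)\asymp nR_n(\mathscr F)\log n,
$$

*and no sequence of estimators achieves a smaller order.*

*Proof* Put $D_n:=nR_n(\mathscr F)$ and $n_0:=\lceil\sqrt n\rceil$. Since $M_n/2\le M_{n_0}\le M_n$, we have $D_{n_0}\asymp D_n$. Lemmas 4–6, applied at sample size $n_0$, give a single prior on $\mathscr F$ whose Bayes risk is at least $cD_n/k$ at every sample size $k\ge n_0$. Summing over $n_0\le k\le n$ proves the lower bound for all estimators.

For the upper bound, we use $d_{\mathrm H}^2\le\mathrm{KL}$ and Barron's chain rule bound (see [16]),

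$$
\sum_{k=0}^n\mathbb E_f\,\mathrm{KL}(f,\hat f_k)\le(n+1)\varepsilon-\log\Pi\{g:\mathrm{KL}(f,g)\le\varepsilon\}.
$$

It suffices to show that this prior mass is at least $e^{-CD_nL}$ for $\varepsilon=C/n$. We use the rectangles $B(3)\subset B_n$ defined in the Appendix.

Let $f=f_H$, and let $H^*$ be $H$ conditioned on $B_n$. By Carathéodory's theorem, the integrals of $d$ functions with respect to a probability measure can be matched by a probability measure with at most $d+1$ atoms. For $\mathscr J$, match the integrals under $H^*$ of the functions in Lemma 2 and of the indicator of $B(3)$. For $\mathscr P$, do so one factor at a time, keeping the other factor fixed. If (B) holds, match instead, for each factor, the moments in Lemma 7 and the mass of the corresponding side of $B(3)$. In every case, using Lemma 1 for the truncation, we obtain $H'$ on $B_n$ with

$$
d_{\mathrm H}(f,f_{H'})\le\|f-f_{H'}\|_f\lesssim n^{-1/2},\qquad H'(B(3))\ge1/2.
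$$

For $\mathscr J$, the measure $H'$ has $O(D_n)$ atoms. For $\mathscr P$, it is a product of two measures with $O(D_n)$ atoms each.

Partition $B_n$ by a grid with sides between $n^{-2}/2$ and $n^{-2}$. Suppose that the cell masses of a probability measure $P$ are within $C/n$ of those of $H'$ in $\ell^1$. Since $K$ is smooth, symmetric and unimodal [17], $K'$ and $xK'(x)$ are integrable. Hence $\|K_z-K_{z'}\|_1\le L^C|z-z'|$ on $B_n$, and $\|f_P-f_{H'}\|_1\lesssim1/n$. Also, $f/f_P\le C$ by Lemma 1. It follows that $\mathrm{KL}(f,f_P)\lesssim d_{\mathrm H}^2(f,f_P)\lesssim1/n$.

Let $p_1,\ldots,p_d$ be the nonzero cell masses of $H'$. By (C), the base masses $\alpha_i$ of these cells lie in $[n^{-C},1]$. Represent the Dirichlet masses of these cells, and of the complement of their union, by normalizing independent Gamma variables $\Gamma_1,\ldots,\Gamma_d,\Gamma_0$. For $i\ge1$, the density of $\Gamma_i$ is at least $c\alpha_i$ on $(0,2]$. Thus the event

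$$
\Gamma_0\le n^{-2},\qquad p_i\le\Gamma_i\le p_i+n^{-2}\quad(1\le i\le d)
$$

has probability at least $e^{-CdL}$, and it implies the required $\ell^1$ bound. For $\mathscr P$, apply this argument to each factor separately. $\square$

*Remark 3* Theorem 3 concerns the cumulative risk. We do not prove that these Bayes' estimators have the minimax order at every single sample size. Nor do we find exact constants outside the irrational case of Theorem 1. The Gaussian kernel is excluded because Lemma 1 fails for it.

## Appendix

For $v>1$, let $B(v):=[-av^{1/\tau},av^{1/\tau}]\times[sv^{-1/\gamma},S]$. Under (A), $H(B(v)^c)\le2e^{1-v}$. Put

$$
B_n:=B(4L)=:[-a_n,a_n]\times[s_n,S],\qquad T:=(4L)^{1/r}/s_n .
$$

Then $a_nT\asymp L^\kappa$. Under (B), both $a_nT$ and $T^r$ are $O(L)$.

We shall use the positive decreasing function $\omega(x):=-\log\tanh(x/2)=2\sum_{k\text{ odd}}e^{-kx}/k$, $x>0$. For distinct $u,v>0$,

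$$
\frac{|u-v|}{u+v}=e^{-\omega(|\log(u/v)|)},\qquad\text{and}\qquad\int_0^\infty\omega(x)\,\mathrm dx=\frac{\pi^2}4 .\tag{2}
$$

**Lemma 1** *If $H$ satisfies* (A)*, then*

$$
cK\le f_H\le CK,\qquad\int_{B(v)^c}K_z\,\mathrm dH(z)\le Ce^{-v/2}K .
$$

*The lower bound holds for all probability measures giving mass at least $1/3$ to a fixed compact set, with $c$ depending on that set. Consequently, $d_{\mathrm H}(f,g)\asymp\|f-g\|_K$ on $\mathscr J$. Moreover, for every $\eta>0$ there is $\rho>0$ such that $\|f/g-1\|_\infty\le\eta$ whenever $f,g\in\mathscr J$ have distribution functions within $\rho$ in the supremum norm.*

*Proof* The density $K$ is positive and continuous, and $K(x)\sim c_r|x|^{-1-r}$ as $|x|\to\infty$, see [17]. Hence $K_z(x)\asymp\sigma^r(\sigma+|x-\theta|)^{-1-r}$. It follows that $K_z/K$ is bounded below when $z$ ranges over a compact set, and that

$$
K_z/K\le C\sigma^{-1}(1+|\theta|)^{1+r},\qquad\sigma\le S.\tag{3}
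$$

Under (A), the right-hand side has a uniformly bounded second moment. The Cauchy–Schwarz inequality gives the two upper bounds.

As $|x|\to\infty$, $K_z(x)/K(x)\to\sigma^r$ uniformly on $B(v)$. The ratio is thus uniformly continuous on $B(v)\times[-\infty,\infty]$. By the truncation bound and the Arzelà–Ascoli theorem, $\{f/K:f\in\mathscr J\}$ is relatively compact in the supremum norm. If the last assertion failed, passing to subsequences would give two distinct continuous densities with the same distribution function. $\square$

The next lemma bounds the number of linear measurements of the mixing distribution that determine the mixture to within the statistical error.

**Lemma 2** *Let $0<\zeta<1$. There is a real vector space $\mathscr U$ of continuous functions on $B_n$, containing the constants, such that*

$$
\|f_\mu\|_K\le n^{-1/2-\zeta/8}\,\|\mu\|\tag{4}
$$

*for every signed measure $\mu$ on $B_n$ that annihilates $\mathscr U$. It can be chosen so that*

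(a) *$\dim\mathscr U\le C_\zeta(L^\kappa+L\log L)$ in general;*

(b) *$\dim\mathscr U\le2(1+\zeta)\pi^{-2}L\log M_n+C_\zeta L$ under* (B).

*Proof* Let $\|\mu\|\le1$. We impose linear conditions $\int\psi\,\mathrm d\mu=0$, and let $\mathscr U$ be the span of the real and imaginary parts of the functions $\psi$. A complex condition thus counts twice.

First require that $\int\theta^j\sigma^{r\ell}\,\mathrm d\mu=0$ for all integers $j,\ell\ge0$ with $j+r\ell<3$. These are $O(1)$ conditions. Expanding the exponential shows that $\Phi_\mu\in C^2(\mathbb R)$, with $\Phi_\mu(0)=\Phi_\mu'(0)=0$. For $t\ge T$, both $|\Phi_\mu(t)|$ and $|\Phi''_\mu(t)|$ are at most $L^Ct^2e^{-(s_nt)^r}$. Since $1/K(x)\lesssim1+x^4$, Plancherel's identity gives

$$
\|f_\mu\|_K\lesssim\|\Phi_\mu\|_2+\|\Phi_\mu''\|_2\le L^C\Big(\sup_{0<t\le T}|\Phi_\mu''(t)|+n^{-4}\Big).
$$

It is therefore enough to make this supremum at most $n^{-1/2-\zeta/4}$.

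In case (a), put $T_0:=1/a_n$ and $U:=\sqrt L$. In case (b), put $T_0:=\eta T$ and $U:=M_n$, where $\eta\in(0,1)$ is a small constant depending on $\zeta$. Write

$$
g(u):=\Phi_\mu''(T_0e^{-u})=\sum_{j+r\ell\ge3}c_{j\ell}\,e^{-\lambda_{j\ell}u},\qquad\lambda_{j\ell}:=j+r\ell-2\ge1,
$$

where $c_{j\ell}$ is a fixed multiple of $\int\theta^j\sigma^{r\ell}\,\mathrm d\mu$. As $x(x-1)\le2^x$ for $x\ge3$,

$$
\sum|c_{j\ell}|\le T_0^{-2}\exp\{2a_nT_0+(2ST_0)^r\}\le n^{\zeta/8}.\tag{5}
$$

In case (b), the last inequality fixes the choice of $\eta$. We treat three ranges of frequencies.

*High frequencies: $T_0/e\le t\le T$.* Let $t_k:=(1.1)^kT_0/e$, for those $k\ge0$ with $t_k\le T$. The function $\Phi_\mu''$ extends holomorphically to the disc $|t-t_k|\le t_k/2$. On this disc $\operatorname{Re}t^r\ge0$, so $|\Phi_\mu''|\le L^Ce^{a_nt_k}$. Require $\Phi_\mu''$ to vanish at $t_k$ to order $\lceil a_nt_k+L\rceil$. By Schwarz's lemma, on $[t_k,1.1t_k]$,

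$$
|\Phi_\mu''|\le L^Ce^{a_nt_k}\,5^{-a_nt_k-L}\le1/n .
$$

The number of conditions is $O(a_nT+L\log(eT/T_0))$. This is $O(L^\kappa+L\log L)$ in case (a), and at most $C_\zeta L$ in case (b).

*Intermediate frequencies: $1\le u\le U$.* Put $\nu:=(1+\zeta)L/\pi^2$. By (2), there is a constant $Q=Q(\zeta)$ such that, for large $n$,

$$
2\nu\int_{1/\nu}^{Q}\omega(x)\,\mathrm dx\ge\Big(\frac12+\frac{3\zeta}8\Big)L .\tag{6}
$$

Require that $g(u_k)=0$ at all points $u_k:=e^{k/\nu}$, $k\in\mathbb Z$, with $-Q-1\le k/\nu\le\log U+Q+1$. These are at most $2\nu\log U+C_\zeta L$ real conditions.

By (5), $g$ is holomorphic and bounded by $n^{\zeta/8}$ on $\operatorname{Re}u>0$. Dividing by the Blaschke product $\prod_k(u-u_k)/(u+u_k)$ preserves this bound. Hence, for $u\in[1,U]$ different from all $u_k$,

$$
|g(u)|\le n^{\zeta/8}\exp\Big\{-\sum_k\omega(|\log u-k/\nu|)\Big\}.
$$

On either side of $\log u$, the $i$th nearest node $k/\nu$ is within $i/\nu$, for $1\le i\le\lceil\nu Q\rceil$. The sum is thus at least the left-hand side of (6), and $|g(u)|\le n^{-1/2-\zeta/4}$.

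*Low frequencies: $u\ge U$.* If $u\ge2L$, then $|g(u)|\le1/n$ by (5). Let $U\le u\le2L$. The terms with $\lambda_{j\ell}>2L/U$ contribute at most $1/n$. Let $I$ be the set of the remaining pairs $(j,\ell)$. If $U=\sqrt L$, then $|I|\lesssim L$, and we require that $c_{j\ell}=0$ on $I$.

Otherwise, $U=M_n=q(1+L/h)<\sqrt L$ for some $p,q$, where $\epsilon:=r-p/q$ and $h:=\log(1/|\epsilon|)\in(\sqrt L,\infty]$. For $(j,\ell)\in I$,

$$
\lambda_{j\ell}=\frac{b(j,\ell)}q+\ell\epsilon,\qquad b(j,\ell):=(j-2)q+\ell p,\qquad|\ell\epsilon u|\le CL^2e^{-h}\le e^{-h/2}.
$$

In particular, $b(j,\ell)$ is a nonnegative integer of size $O(qL/U)$. Put $J:=1+\lfloor4L/h\rfloor$, and require that

$$
\sum_{(j,\ell)\in I:\ b(j,\ell)=b}c_{j\ell}\,\ell^k=0\qquad\text{for all }b\text{ and all }0\le k<J.
$$

Replace each factor $e^{-\ell\epsilon u}$ by its Taylor polynomial of degree $J-1$. The error in each factor is at most $Ce^{-hJ/2}\le Cn^{-2}$, and the resulting sum over $I$ vanishes. By (5), $|g(u)|\le2/n$. The number of conditions is of order at most

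$$
\frac{qL}U\Big(1+\frac Lh\Big)=L .
$$

Adding the three counts proves (a) and (b). $\square$

**Lemma 3** *If $\mathscr U$ is a space as in Lemma 2, of dimension $d$, then $R_n(\mathscr J)\le(1+o(1))\,d/(4n)$.*

*Proof* Let $\psi_1,\ldots,\psi_d$ be a basis of $\mathscr U$, and let $z_1,\ldots,z_d\in B_n$ maximize $|\det(\psi_i(z_j))|$. By Cramer's rule, for every $z\in B_n$ there are $c_j\in[-1,1]$ such that $\delta_z-\sum_jc_j\delta_{z_j}$ annihilates $\mathscr U$. Let $V$ be the span of the $K_{z_j}$. By (4), each $K_z$ with $z\in B_n$ is within $(d+1)n^{-1/2-\zeta/8}$ of $V$ in $\|\cdot\|_K$. By convexity and Lemma 1, every $f\in\mathscr J$ is within $o(n^{-1/2})$ of $V$, uniformly in $f$.

Fix $0<\eta<1$ and take $\rho$ from Lemma 1. Choose a finite $\rho/4$-net of $\mathscr J$ for the supremum distance between distribution functions. Let $\tilde f$ be its member closest to the empirical distribution of the first $n_1:=\lceil\sqrt n\rceil$ observations. By the Dvoretzky–Kiefer–Wolfowitz inequality, outside an event of probability $o(1/n)$, the true density belongs to

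$$
\mathscr C:=\{\text{densities }g:\ |g/\tilde f-1|\le\eta\}.
$$

Condition on the first $n_1$ observations, and suppose that $f\in\mathscr C$. Let $(v_k)$ be an orthonormal basis of $V$ for $\|\cdot\|_{\tilde f}$, and let $\hat c_k$ be the average of $v_k/\tilde f$ over the remaining observations. This is an unbiased estimator of the $k$th coefficient of $f$, with variance at most $(1+\eta)/(n-n_1)$.

Let $\hat f$ be the projection of $\sum_k\hat c_kv_k$ on the closed convex set $\mathscr C$ in the same norm. The projection does not increase the distance to $f$, so

$$
\mathbb E\,d_{\mathrm H}^2(\hat f,f)\le\frac{\mathbb E\|\hat f-f\|_{\tilde f}^2}{4(1-\eta)}\le\frac{1+\eta}{4(1-\eta)}\,\frac d{n-n_1}+o(1/n).
$$

The exceptional event contributes $o(1/n)$, and $\eta$ is arbitrary. $\square$

We turn to the lower bounds. Let $d=d_n\to\infty$, with $d\le L^C$. We say that $\mathscr F$ has $d$ *free directions* if, for some $\zeta_0>0$ and all large $n$, there are a probability measure $H_0$ and a $d$-dimensional real vector space $E$ of signed measures $\mu\ll H_0$ with two properties. First,

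$$
\|\mathrm d\mu/\mathrm dH_0\|_\infty\le n^{1/2-\zeta_0}\,\|\Phi_\mu\|_\infty,\qquad\mu\in E.\tag{7}
$$

Second, $f_{H_0+\mu}\in\mathscr F$ whenever $\mu\in E$ has total mass zero and $|\mathrm d\mu/\mathrm dH_0|\le1$.

**Lemma 4** *If $\mathscr F$ has $d$ free directions, there is a prior on $\mathscr F$, depending on $n$, whose Bayes risk for $d_{\mathrm H}^2$ from $k$ observations is at least $(1-o(1))\,d/(4k)$, uniformly in $k\ge n$.*

*Proof* Put $f_0:=f_{H_0}$. We have $\|\Phi_\mu\|_\infty\le\|f_\mu\|_1\le\|f_\mu\|_{f_0}$. By (7), we can thus choose $\mu_1,\ldots,\mu_{d-1}\in E$ of total mass zero such that the $f_{\mu_i}$ are orthonormal for $\|\cdot\|_{f_0}$.

Let $b:=n^{(\zeta_0-1)/2}$. For $\xi\in[-b,b]^{d-1}$, (7) bounds the density of $\sum_i\xi_i\mu_i$ relative to $H_0$ by $\eta_n:=\sqrt d\,n^{-\zeta_0/2}\to0$. Hence $f^\xi:=f_0+\sum_i\xi_if_{\mu_i}$ belongs to $\mathscr F$, and $|f^\xi/f_0-1|\le\eta_n$.

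Given an estimator $\hat f$, let $\bar f$ be its pointwise truncation to $[(1-\eta_n)f_0,(1+\eta_n)f_0]$. Let $\hat\xi_i$ be the coefficient of $\bar f-f_0$ along $f_{\mu_i}$. By Bessel's inequality,

$$
d_{\mathrm H}^2(\hat f,f^\xi)\ge\frac{\|\bar f-f^\xi\|_{f_0}^2}{4(1+\eta_n)}\ge\frac{\sum_i(\hat\xi_i-\xi_i)^2}{4(1+\eta_n)}.
$$

Give the $\xi_i$ independent priors with density $b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$, whose Fisher information is $\pi^2/b^2=o(n)$. One observation carries information at most $1/(1-\eta_n)$ on $\xi_i$. The van Trees inequality [7] bounds the Bayes mean squared error from below by the reciprocal of the sum of the prior information and the mean sample information. Applied conditionally on the other coordinates, it gives

$$
\mathbb E(\hat\xi_i-\xi_i)^2\ge\{k/(1-\eta_n)+\pi^2/b^2\}^{-1}.
$$

Summing over $i$ completes the proof. $\square$

To verify (7), we use Müntz's formula [2, Sect. 4.2]. For distinct $\lambda_i\ge1/2$, the distance in $L^2[0,1]$ from $y^{\lambda_k-1/2}$ to the span of the other powers $y^{\lambda_i-1/2}$ is $(2\lambda_k)^{-1/2}\prod_{i\ne k}|\lambda_i-\lambda_k|/(\lambda_i+\lambda_k)$. By (2), this implies

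$$
\sup_{0<y\le1}\Big|\sum_ic_iy^{\lambda_i-1/2}\Big|\ge\frac{|c_k|}{\sqrt{2\lambda_k}}\exp\Big\{-\sum_{i\ne k}\omega(|\log(\lambda_i/\lambda_k)|)\Big\}.\tag{8}
$$

**Lemma 5** *Let $r\in(1,2)$ be irrational and let $0<\zeta<1$. Then $\mathscr J$ has $d$ free directions, with $d\sim2(1-\zeta)\pi^{-2}L\log M_n$.*

*Proof* All measures will be carried by $[-a,a]\times[s,S]$, so only (7) needs checking. Let $\eta\in(0,1/4)$ be a small constant, chosen in terms of $\zeta$. In this proof, $C$ does not depend on $\eta$. Put

$$
M:=M_n,\qquad m:=\lfloor\eta M\rfloor,\qquad N:=\lceil\zeta L/50\rceil,\qquad\nu:=(1-\zeta)L/\pi^2 .
$$

Then $m\to\infty$ and $(4e)^{2N}\le n^{\zeta/10}$. If $\eta$ is small enough, we also have $(4e^2\eta L/N)^N\le1/n$, and in particular $\eta L<N$.

*Step 1: measures whose transforms are nearly powers.* Let $0\le\ell<N$. Assign to each point $i/N$, $1\le i\le N$, the coefficient of $x^\ell$ in its Lagrange basis polynomial for these $N$ nodes. The resulting signed measure has $\ell$th moment one, and all its other moments of order less than $N$ vanish. Its total variation is at most

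$$
\sum_{i=1}^N\frac{(2N)^{N-1}}{(i-1)!\,(N-i)!}\le(4e)^N .
$$

For $0<v\le\eta L$ and $\ell\le v$, multiply this measure by $\ell!/v^\ell\le1$, and call the result $\rho_{\ell,v}$. Taylor's formula gives, for $|w|\le1$ and $\operatorname{Re}w\le0$,

$$
\Big|\int e^{vwx}\,\mathrm d\rho_{\ell,v}(x)-w^\ell\Big|\le(4e)^N\frac{v^N}{N!}\le\frac1n .\tag{9}
$$

Put $T_1:=\{\eta L/(S^r-s^r)\}^{1/r}$. Since $1<r<2$, we have $\sqrt L\le aT_1\le\eta L$. For $0\le j\le\sqrt L$ and $0\le\ell\le\eta L$, let $\mu_{j\ell}$ be the image of $\rho_{j,aT_1}\otimes\rho_{\ell,\eta L}$ under

$$
(x,x')\mapsto\big(ax,\ \{s^r+(S^r-s^r)x'\}^{1/r}\big).
$$

These measures are carried by a common set of $N^2$ points, and $\|\mu_{j\ell}\|\le n^{\zeta/10}$. Let $H_0$ be uniform on that set. For $t=T_1y^{1/r}$ with $0<y\le1$, apply (9) with $w=\mathrm iy^{1/r}$ and with $w=-y$. This gives

$$
\big|e^{(st)^r}\Phi_{\mu_{j\ell}}(t)-\mathrm i^j(-1)^\ell y^{\ell+j/r}\big|\le\frac3n,\qquad e^{(st)^r}\le n^{C\eta}.\tag{10}
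$$

*Step 2: a small divisor estimate.* Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. We claim that

$$
\sum_{k=1}^m\log\frac1{\langle2k/r\rangle}\le8\eta L+m\log(2m).\tag{11}
$$

Let $k_0$ minimize $\langle2k/r\rangle$ over $1\le k\le m$. Write the minimum as $|2k_0/r-q|=e^{-h}$, where $1\le q\le2k_0$. If $e^{-h}\ge1/(2m)$, then (11) is immediate.

Otherwise $h\ge\log4$, so $|r-2k_0/q|\le2e^{-h}\le e^{-h/2}$. By (1),

$$
M\le q(1+2L/h)\le M/2+4k_0L/h,
$$

which gives $h\le8k_0L/M$. The multiples of $k_0$ therefore contribute at most $mh/k_0\le8\eta L$ to (11). By minimality, $k_0$ and $q$ are coprime. Every other $k\le m$ thus satisfies

$$
\langle2k/r\rangle\ge\frac{1-me^{-h}}{k_0}\ge\frac1{2m}.
$$

This proves (11).

*Step 3: choice of the exponents.* Put $\Delta:=m/\nu$, and let $b_k:=e^{k\Delta}/(\eta\Delta)$ for those $k\ge0$ with $b_k\le\eta L-1$. There are $(1+o(1))\Delta^{-1}\log M$ such values of $k$. For each of them and each $0\le j<2m$, let $\ell(j,k)$ be the integer for which

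$$
\lambda_{jk}:=\ell(j,k)+j/r+1/2\in[b_k,b_k+1).
$$

For small $\eta$, we have $b_0\ge\nu/(\eta^2\sqrt L)\ge2\sqrt L$, so $0\le\ell(j,k)\le\eta L$. The number of pairs $(j,k)$ is $d\sim2\nu\log M$. The $\lambda_{jk}$ are distinct, since $r$ is irrational and the intervals $[b_k,b_k+1)$ are disjoint.

Fix $(j,k)$. We bound the sum in (8), taken over the other exponents $\lambda_{j'k'}$ with $j'\equiv j\pmod2$. There are $m$ exponents of this parity for each $k'$. As $0\le\log(\lambda_{j'k'}/b_{k'})\le\eta\Delta$, those with $k'\ne k$ contribute at most

$$
2m\sum_{i\ge1}\omega\big((1-\eta)i\Delta\big)\le\frac{2m}{(1-\eta)\Delta}\,\frac{\pi^2}4=\frac{(1-\zeta)L}{2(1-\eta)} .
$$

For $k'=k$, we have $|\lambda_{j'k}-\lambda_{jk}|\ge\langle(j'-j)/r\rangle$ and $\lambda_{j'k}+\lambda_{jk}\le L$. Each value of $|j'-j|/2$ occurs at most twice. By (2) and (11), these exponents contribute at most $16\eta L+O(\sqrt L\log L)$. The whole sum is therefore at most $\{(1-\zeta)/2+C\eta\}L$.

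*Step 4: conclusion.* Let $\mu=\sum c_{jk}\,\mu_{j,\ell(j,k)}$ have real coefficients, with $\max|c_{jk}|=1$. In (10), the main terms with even $j$ are real and those with odd $j$ are imaginary. Apply (8) to the part that contains a largest coefficient. For small $\eta$, this gives

$$
\|\Phi_\mu\|_\infty\ge n^{-C\eta}\big(n^{-(1-\zeta)/2-C\eta}-3d/n\big)\ge\tfrac12\,n^{-(1-\zeta)/2-2C\eta}.
$$

In particular, the $d$ measures are linearly independent. On the other hand, $\|\mathrm d\mu/\mathrm dH_0\|_\infty\le N^2d\,n^{\zeta/10}$. For small enough $\eta$, their span therefore satisfies (7) with $\zeta_0=\zeta/4$. $\square$

**Lemma 6** *For all $0<r<2$, the class $\mathscr P$ has $d$ free directions in each of the following cases:*

(a) *$d\asymp L^\kappa$;*

(b) *$d\asymp L$ if $\gamma=\infty$, and $d\asymp L\log L$ if $\gamma<\infty$.*

*Proof* Write $B(L/10)=[-a',a']\times[s',S]$ and $w:=n^{-1/10}$. A probability measure on this rectangle satisfies (A) if it gives mass at most $2w$ to each of $\{\theta\ne0\}$ and $\{\sigma\ne S\}$. In both constructions below, the measures $H_0+\mu$ in the definition of free directions are products of this kind. It remains to check (7).

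(a) Put $T':=(L/10)^{1/r}/s'$ and $\theta_j:=\pi j/T'$, for $1\le j\le d:=\lfloor a'T'/\pi\rfloor\asymp L^\kappa$. With $G_0:=(1-w)\delta_S+w\delta_{s'}$, take

$$
H_0:=\Big\{(1-w)\delta_0+\frac wd\sum_j\delta_{\theta_j}\Big\}\otimes G_0,\qquad\mu:=\Big(\sum_jc_j\delta_{\theta_j}\Big)\otimes G_0 .
$$

For $|t|\le T'$, we have $|\Phi_\mu(t)|\ge w^2|\sum_jc_je^{\mathrm i\pi jt/T'}|$. Hence $\|\Phi_\mu\|_\infty\ge w^2\max|c_j|$, while $\|\mathrm d\mu/\mathrm dH_0\|_\infty=(d/w)\max|c_j|$. Thus (7) holds with $\zeta_0=1/10$.

(b) Put $\lambda_j:=\frac32e^{25j/L}$ and $\sigma_j:=s'(\lambda_j-1/2)^{1/r}$, for those $j\ge0$ with $\sigma_j<S$. Their number is $d\asymp L\log(S/s')$, which has the stated order. Take

$$
H_0:=\delta_0\otimes\Big\{(1-w)\delta_S+\frac wd\sum_j\delta_{\sigma_j}\Big\},\qquad\mu:=\delta_0\otimes\sum_jc_j\delta_{\sigma_j}.
$$

Then $\Phi_\mu(t)=\sum_jc_jy^{\lambda_j-1/2}$, with $y=e^{-(s'|t|)^r}$. The sum in (8) is at most $2\sum_{i\ge1}\omega(25i/L)\le\pi^2L/50<L/5$. Hence $\|\Phi_\mu\|_\infty\ge L^{-C}w^2\max|c_j|$, and (7) again holds with $\zeta_0=1/10$. $\square$

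The last lemma uses the bilinear structure of the product model. It combines a local entropy argument in the manner of Birgé [1] with the random separation device of Dudley [4]. We also need Warren's theorem [15]: $J\ge k$ real polynomials of degree at most two in $k$ variables take at most $(8eJ/k)^k$ sign vectors with no zero entry.

**Lemma 7** *Under* (B)*, there are an integer $N\lesssim L$ and real functions $\psi_{j\ell}$ with $\|\psi_{j\ell}\|_K<\infty$ such that*

$$
\sup_{z\in B_n}\Big\|K_z-\sum_{0\le j,\ell<N}\theta^j\sigma^{r\ell}\psi_{j\ell}\Big\|_K=o(n^{-1/2}).\tag{12}
$$

*Moreover, $R_n(\mathscr P)\lesssim L/n$.*

*Proof* In the Fourier inversion formula for $K_z$, restrict the integral to $|t|\le T$. There, $|\theta t|$ and $\sigma^r|t|^r$ are $O(L)$. Replace each of $e^{\mathrm i\theta t}$ and $e^{-\sigma^r|t|^r}$ by the first $N=\lceil CL\rceil$ terms of its exponential series. For large $C$, this gives an expansion of the form (12) with uniform error at most $L^Cn^{-4}$. Set its coefficient functions equal to zero for $|x|>n^{3/2}$. By (3), the squared error in $\|\cdot\|_K$ is at most

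$$
L^Cn^{-8}\int_{|x|\le n^{3/2}}\frac1K+L^C\int_{|x|>n^{3/2}}K=o(1/n),
$$

because $1\le r<2$. This proves (12).

Integrate (12) against $F\otimes G$ over $B_n$ and use Lemma 1. Every $f\in\mathscr P$ is then within $o(n^{-1/2})$ of the image of the quadratic map $\Psi(u,v):=\sum u_jv_\ell\psi_{j\ell}$, defined on $\mathbb R^k$ with $k=2N$.

We first bound the packing numbers of this image. Let $y_1,\ldots,y_P$ be $\varepsilon$-separated points of it, lying in a ball of centre $y_0$ and radius $x\varepsilon$, where $x\ge1$. We claim that $P\le(Cx)^{2k}$. We may assume that $\log P\ge k$.

Consider the vectors $(y_i-y_0,x\varepsilon)$. They have length at most $\sqrt2\,x\varepsilon$, and any two span a parallelogram of area at least $x\varepsilon^2$. The angle between any two is therefore at least $1/(2x)$. A standard Gaussian linear functional on their span gives them opposite signs with probability at least $1/(2\pi x)$. By the union bound, some $J:=\lceil4\pi x\log P\rceil$ functionals give the $P$ points distinct sign vectors with no zero entry.

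Extend the functionals by orthogonal projection. Composed with $(\Psi-y_0,x\varepsilon)$, they are polynomials of degree at most two. Writing $\lambda:=k^{-1}\log P$, Warren's theorem gives $e^\lambda\le Cx\lambda\le Cxe^{\lambda/2}$. This proves the claim.

Now put $\varepsilon^2:=C_1L/n$, with $C_1\ge1$, and let $\mathscr N$ be a maximal $\varepsilon$-separated subset of $\mathscr P$ for $d_{\mathrm H}$. By the claim and Lemma 1, a Hellinger ball of radius $x\varepsilon$, $x\ge1$, centred in $\mathscr P$ contains at most $(Cx)^{4N}$ points of $\mathscr N$, with $C$ independent of $C_1$. Let $\hat f$ maximize the likelihood over $\mathscr N$.

Given $f\in\mathscr P$, choose $f_*\in\mathscr N$ within $\varepsilon$ of $f$. Then $\|f-f_*\|_{f_*}\le C_2\varepsilon$, with $C_2\ge1$ independent of $C_1$. For $g\in\mathscr N$ with $\varrho:=d_{\mathrm H}(g,f_*)\ge4C_2\varepsilon$,

$$
\mathbb E_f\sqrt{g/f_*}=\int\sqrt{gf_*}+\int(f-f_*)\big(\sqrt{g/f_*}-1\big)\le1-\frac{\varrho^2}2+C_2\varepsilon\varrho\le1-\frac{\varrho^2}4 .
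$$

Markov's inequality gives $\mathbb P_f(\hat f=g)\le e^{-n\varrho^2/4}$. Sum over the shells $x\varepsilon\le\varrho<2x\varepsilon$, with $x=2^i\cdot4C_2$ and $i\ge0$, to obtain

$$
\mathbb E_f\,d_{\mathrm H}^2(\hat f,f)\lesssim\varepsilon^2\Big\{1+\sum_xx^2(2Cx)^{4N}e^{-C_1Lx^2/4}\Big\}.
$$

Since $N\lesssim L$, the sum is bounded when $C_1$ is a large enough constant. $\square$
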